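# Equilibrium in GANs When the Generator Cannot Win

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2017) showed that the GAN game has an approximate pure equilibrium in which the generator wins and the discriminator is constant. Their argument stops working when the generator receives a side input or pays an auxiliary loss. We show that ε-approximate pure equilibria nevertheless exist for every target distribution and every bounded auxiliary loss. They exist at most widths of an ordinary ReLU architecture, with both players free to change all their weights.

We also determine how wide the nets must be. In dimension $d\ge \mathrm{poly}(1/\epsilon)$, discriminator width $d^{\Theta(1/\epsilon)}$ and generator width $d^{\Theta(1/\epsilon^2)}$ are sufficient and, in the worst case, necessary. No polynomial bound holds even when the auxiliary loss is mean squared error.

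## 1 Introduction

A generative adversarial net (Goodfellow et al., 2014) is trained by a game between a generator and a discriminator. Training produces one net for each player, so the relevant solution concept is a *pure* equilibrium. Arora, Ge, Liang, Ma and Zhang (2017) proved that an approximate one exists at polynomial size. They fold a small mixture of generators into one net that fools all discriminators of a given size, and pair it with the discriminator that always answers $1/2$. Against this opponent all generators do equally well, so the generator has no reason to move.

In many applications the generator has a second job. It receives a *condition*, such as a sketch or a low-resolution image (Mirza and Osindero, 2014), and it pays a *cost*, such as a reconstruction error (Isola et al., 2017). Then it is no longer indifferent. For example, let the target be uniform on $\{0,1\}$ and let the cost be squared error. The best reply to a constant discriminator is to output $1/2$, which is easily caught. An equilibrium must therefore contain a discriminator that does real work. Does one exist?

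The obvious plan is to fold mixtures for both players. But folding enlarges a net, and a larger net has new strategies that the opponent's mixture was not designed to withstand. The opponent must then grow too, and it is not clear that this process ends.

### 1.1 Our Contributions

Section 3 shows that equilibria exist at most widths, measured on a logarithmic scale. The reason is that a failure of equilibrium at one pair of widths forces the minimax value to drop at another pair, and a bounded value cannot drop often.

Section 4 shows that the widths given by this argument are optimal up to constants in the exponent. The lower bounds need no complexity assumption, and they cover both the (bounded) logarithmic objective and the Wasserstein objective. For $d\ge\mathrm{poly}(1/\epsilon)$ the worst-case picture is as follows.

| Game | Discriminator width | Generator width |
|---|---|---|
| No condition, no cost (Arora et al.) | $d$ | $\mathrm{poly}(d/\epsilon)$ |
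| Cost only | $d^{\Theta(1/\epsilon)}$ | $d^{O(1/\epsilon)}$ |
| Condition and cost | $d^{\Theta(1/\epsilon)}$ | $d^{\Theta(1/\epsilon^2)}$ |

The closest earlier result is the limited-capacity minimax theorem of Gidel et al. (2021). It realizes nearly optimal mixtures of small nets by larger nets. Its guarantee is against mixtures of the small nets, so it does not exclude profitable deviations within the larger architecture. Our equilibria do. On the negative side, Farnia and Ozdaglar (2020) showed that exact equilibria can fail for particular restricted generators. Our examples exclude approximate equilibria throughout an exponentially long range of widths.

We borrow sparsification by sampling from Lipton and Young (1994), and the selector from Arora et al. Approximating a mixture of discriminators by a short average appears in Farnia and Tse (2018). Błasiok et al. (2024) used a pigeonhole argument over network sizes to show that loss minimization yields multicalibration at all but a few sizes. Our existence proof is a two-player argument of that kind.

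## 2 Preliminaries

**Notations.** Conditions $y$ and samples $x$ lie in $[0,1]^d$, with $d\ge2$. The target $\mu$ is any distribution on pairs $(y,x)$. The game is *unconditional* if $y$ is constant. We write $[n]=\{1,\dots,n\}$.

**Generators and discriminators.** Both players use fully connected ReLU nets with a fixed number $k\ge2$ of hidden layers. All widths are at least $d$.

- $\mathcal G_W$ is the class of generators $G(y,h)$ of width $W$, where $h$ is a standard Gaussian in $\mathbb R^W$. Weights are arbitrary, and outputs are clipped to $[0,1]^d$.
- $\mathcal D_w$ is the class of discriminators $D:[0,1]^{2d}\to[0,1]$ computed by nets of width $w$ with weights and biases in $[-w,w]$.

Both classes grow with the width. A discriminator has $O(w^2)$ parameters and is $w^{O(1)}$-Lipschitz in its parameters and its input. Hence $\mathcal D_w$ has a $\delta$-net in the sup norm of size $\exp(O(w^2\log(w/\delta)))$.

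**Objective functions.** The measuring function $\phi:[0,1]\to\mathbb R$ is concave, nondecreasing and Lipschitz, with $\phi(1)>\phi(1/2)$. This includes the two bounded examples of Arora et al., namely $\phi(u)=\log(\delta_0+(1-\delta_0)u)$ and the Wasserstein objective $\phi(u)=u$. The cost is a measurable function $c(y,x)\in[0,\Delta]$. The generator minimizes, and the discriminator maximizes,
$$F(G,D)=\mathbb E_{(y,x)\sim\mu}\,\phi(D(y,x))+\mathbb E_{y,h}\big[\phi(1-D(y,G(y,h)))+c(y,G(y,h))\big].$$
We call these the *real term* and the *fake term*. A reconstruction loss corresponds to $c(y,x')=\mathbb E[\mathrm{loss}(x,x')\mid y]$. Throughout, constants may depend on $k,\phi,\Delta$ and on nothing else.

**Definition 1** (Arora et al.). A pair $(G,D)\in\mathcal G_W\times\mathcal D_w$ is an *ε-approximate pure equilibrium at widths $(W,w)$* if there is a number $V$ such that $F(G,D')\le V+\epsilon$ and $F(G',D)\ge V-\epsilon$ for all $D'\in\mathcal D_w$ and $G'\in\mathcal G_W$.

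Put
$$V^+(W,w)=\inf_{G\in\mathcal G_W}\sup_{D\in\mathcal D_w}F,\qquad V^-(W,w)=\sup_{D\in\mathcal D_w}\inf_{G\in\mathcal G_W}F,\qquad \mathrm{gap}=V^+-V^-\ge0.$$
An ε-approximate pure equilibrium exists if $\mathrm{gap}<2\epsilon$, and does not exist if $\mathrm{gap}>2\epsilon$.

## 3 Existence of equilibrium at most widths

INFORMAL THEOREM: *Choose the two widths at random on a logarithmic scale, using a much longer range for the generator. Then, whatever the target and cost, the game probably has an approximate pure equilibrium.*

### 3.1 The Price of Folding

Mixtures and averages can be realized without changing the depth.

**Lemma 1.** *The average of $t$ members of $\mathcal D_w$ lies in $\mathcal D_{tw}$. For $G_1,\dots,G_T\in\mathcal G_W$ and $\delta>0$, some $G\in\mathcal G_{2TW}$ satisfies $|F(G,D)-\frac1T\sum_iF(G_i,D)|\le\delta$ for every discriminator $D$.*

The players need different numbers of components. A mixture of generators must perform well against every discriminator, which takes about $w^2$ components. An average of discriminators only needs to be accurate at every *input*. This takes about $d$ components, however large the generator is.

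**Lemma 2.** *There is a constant $C$ such that, for $0<\delta\le1/2$ and all integers $T\ge Cw^2\delta^{-2}\log(w/\delta)$ and $t\ge Cd\,\delta^{-2}\log(w/\delta)$,*
$$V^+(TW,w)\le V^-(W,tw)+\delta.$$

### 3.2 Closing the Gap

Lemma 2 compares two different games, so it does not yet give an equilibrium. But it can be rewritten as
$$\mathrm{gap}(W,tw)\le V^+(W,tw)-V^+(TW,w)+\delta. \tag{1}$$
The right side telescopes along a sequence in which the generator grows and the discriminator *shrinks*.

**Theorem 3.1.** *Fix any target and cost, and integers $a,b\ge2$. For independent uniform $\alpha\in[a]$ and $\beta\in[b]$,*
$$\mathbb E\;\mathrm{gap}(2^\alpha d,2^\beta d)=O\Big(\frac{\log(db)}{b}+\frac{b+\log d}{a}\Big).$$

**Corollary 3.1.** *For every target, cost and $\epsilon\le1/2$, there is an ε-approximate pure equilibrium at some widths*
$$w\le(d/\epsilon)^{O(1/\epsilon)},\qquad W\le(d/\epsilon)^{O(1/\epsilon^2)}.$$
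*In fact 99% of the pairs $(2^\alpha d,2^\beta d)$ in a fixed range of this size have one. For unconditional games there is one with both widths at most $(d/\epsilon)^{O(1/\epsilon)}$.*

The proofs are in Appendix A.1.

## 4 Lower bounds on the width

One might expect a pigeonhole argument to be wasteful here. We show that it is not. In this section $k$ is at least a suitable absolute constant, $\epsilon$ is sufficiently small, and $C$ is sufficiently large.

### 4.1 The Discriminator Must Be Wide

**Theorem 4.1.** *For $d\ge\epsilon^{-C}$ there is an unconditional game in which every ε-approximate pure equilibrium has $w\ge d^{\Omega(1/\epsilon)}$. Its cost is $O(1)$-bounded and $O(1)$-Lipschitz.*

The real samples are rows of a random table, and the generator is charged for coming close to a true row. A mixed discriminator can spot-check one random column. A pure discriminator needs a description nearly as long as the whole table, since otherwise the generator alters entries it cannot check. We use $\Theta(1/\epsilon)$ tables of geometrically increasing size. At every width in the range, some of them can be spot-checked but not stored.

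### 4.2 The Generator Must Be Wider Still

**Theorem 4.2.** *For $d\ge\epsilon^{-C}$ there is a game in which every ε-approximate pure equilibrium has both*
$$w\ge d^{\Omega(1/\epsilon)}\quad\text{and}\quad W\ge d^{\Omega(1/\epsilon^2)}.$$
*Its cost is $O(1)$-bounded and $O(1)$-Lipschitz.*

We add a second game, in which the condition is a challenge to be answered with one of $T$ long keys. Real answers use a uniformly random key. A mixed generator stores one key per component. A pure generator must store many keys, or the discriminator notices its lack of diversity.

The first game already forces the discriminator to be wide enough to check diversity among $T=d^{\Theta(1/\epsilon)}$ keys. So each of $\Theta(1/\epsilon)$ key lengths rules out generator widths over a factor $T^{\Omega(1)}$, and the two exponents multiply.

Together with Corollary 3.1, this says that the best gap one can guarantee with widths at most $N$ is $\Theta(\sqrt{\log d/\log N})$, for $d^C\le N\le2^{d^{1/C}}$.

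### 4.3 Mean Squared Error

The costs above were designed for the proof. The standard reconstruction loss also rules out a polynomial bound.

**Theorem 4.3.** *Let $\phi(u)=u$ and $\mathrm{loss}(x,x')=\|x-x'\|_2^2/d$. For all large $d$ there is a target for which every $d^{-2}$-approximate pure equilibrium has $W\ge2^{d^{\Omega(1)}}$.*

Without condition and cost, width $\mathrm{poly}(d)$ gives this accuracy. The three theorems are proved in Appendix A.2.

## 5 Conclusions

Approximate pure equilibria exist whether or not the generator can win. The polynomial size bound of Arora et al., however, is special to the game they studied.

Our lower bounds use random tables, and natural data may behave much better. By (1), the gap is small wherever the minimax value has stopped responding to changes of width. We do not determine the exact exponent for mean squared error, or whether polynomial width suffices for conditional games with no cost. The results also do not say whether training finds these equilibria.

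## A Omitted Proofs

### A.1 Omitted Proofs for Section 3

**Proof of Lemma 1.** For discriminators, place the nets side by side and average their output layers.

For generators, also place the nets side by side, and take an unused noise coordinate $h_0$. Let $-\infty=z_0<\dots<z_T=\infty$ cut the Gaussian into $T$ equal parts. The quantity
$$q_i=\mathrm{ReLU}(z_{i-1}-h_0)+\mathrm{ReLU}(h_0-z_i)$$
uses two units of the first layer and can be carried forward. It vanishes exactly on the $i$th interval.

In the last hidden layer, subtract $Mq_i$ from every preactivation of block $i$. Add a unit $\mathrm{ReLU}(1-Mq_i)$ to supply that block's output bias. Then sum the blocks' outputs and clip. The width is at most $T(W+2)\le2TW$.

If $h_0$ is interior to the $i$th interval, the output equals $G_i(y,h)$ for all large $M$. So the probability of any other output tends to zero as $M\to\infty$. The claim follows because $\phi$ and $c$ are bounded. ∎

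**Proof of Lemma 2.** It suffices to obtain error $O(\delta)$. Let $\mathcal N\subset\mathcal D_w$ be the $\delta$-net from Section 2. Apply the minimax theorem to the closed convex hull of the vectors $(F(G,D))_{D\in\mathcal N}$, for $G\in\mathcal G_W$. It gives a number $V$, a distribution $\mathcal S_D$ on $\mathcal N$, and a finitely supported distribution $\mathcal S_G$ on $\mathcal G_W$, such that
$$\mathbb E_{G\sim\mathcal S_G}F(G,D)\le V+\delta\quad(D\in\mathcal N),\qquad \mathbb E_{D\sim\mathcal S_D}F(G,D)\ge V\quad(G\in\mathcal G_W).$$

Sample $\lfloor T/2\rfloor$ generators from $\mathcal S_G$. By Hoeffding's inequality and a union bound, some sample has average payoff at most $V+2\delta$ against every member of $\mathcal N$. Lemma 1 then gives $V^+(TW,w)\le V+O(\delta)$.

Next let $\bar D=\mathbb E_{\mathcal S_D}D$. Concavity of $\phi$ gives $F(G,\bar D)\ge V$ for all $G\in\mathcal G_W$. Divide $[0,1]^{2d}$ into $\exp(O(d\log(w/\delta)))$ cells, on each of which every member of $\mathcal D_w$ varies by at most $\delta$. By Hoeffding's inequality, some average of $t$ samples from $\mathcal S_D$ is within $\delta$ of $\bar D$ at all cell centers, and hence within $3\delta$ everywhere. This average lies in $\mathcal D_{tw}$, so $V^-(W,tw)\ge V-O(\delta)$. ∎

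**Proof of Theorem 3.1.** Take $\delta=1/b$. There are positive integers $\sigma=O(b+\log d)$ and $\tau=O(\log(db))$ such that Lemma 2 applies with $T=2^\sigma$ and $t=2^\tau$ for all $w\le2^bd$. Write $u(\alpha,\beta)=V^+(2^\alpha d,2^\beta d)$. For $\beta>\tau$, inequality (1) gives
$$\mathrm{gap}(2^\alpha d,2^\beta d)\le u(\alpha,\beta)-u(\alpha+\sigma,\beta-\tau)+1/b.$$

Partition $[a]\times[b]$ into maximal progressions with step $(\sigma,-\tau)$. Counting last points shows that there are at most $\sigma b+\tau a$ of them. Sum the inequality along a progression, using $\mathrm{gap}=O(1)$ at its last point. Since $u$ is bounded, a progression with $n$ points contributes at most $O(1)+n/b$. The average gap is therefore $O(\sigma/a+\tau/b)$. ∎

**Proof of Corollary 3.1.** Take $b=\lceil C\epsilon^{-1}\log(d/\epsilon)\rceil$ and $a=\lceil Cb/\epsilon\rceil$, and apply Markov's inequality.

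In an unconditional game, the infimum over generators equals the infimum over constant outputs. So $V^-$ does not depend on $W$. For $W=2^\sigma d$ and $w\le2^bd$, Lemma 2 gives
$$V^+(W,w)\le V^-(d,tw)+\delta=V^-(W,tw)+\delta.$$
Telescoping in $\beta$ alone gives average gap $O(\tau/b)$ at this fixed $W$. ∎

### A.2 Omitted Proofs for Section 4

**Conventions.** Subtract a constant so that $\phi(1/2)=0$. Then $\phi(u)+\phi(1-u)\le0$. Put $\lambda=\phi(1)/3>0$ and $\Gamma=\phi(1)-\phi(0)$.

Each construction has a number of levels $J$ and a scale $S$. Both are powers of two, with $128\le J\le d^{1/C'}$ and $d^{\Omega(1)}\le S\le d$. The notation $\tilde O$ hides factors $(J\log d)^{O(1)}$. We take the constant $C'$ large enough that every such factor below is $o(\sqrt S)$, and we take $d$ large.

Discrete data are written in binary, in fixed fields of a vertex of the cube. Unused bits are written as zero and ignored when read, so every vertex encodes something.

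Call a function *$N$-simple* if it is an affine function, with coefficients in $[-1,1]$, of the outputs of a constant-depth Boolean circuit with $\tilde O(1)$ inputs and gates. Each gate must be a symmetric function or a table with at most $N$ entries. The following simulation is standard.

**Lemma 3.** *Let $n\ge d$ and $N\le2n^2/S$. An $N$-simple function can be computed by a ReLU net of constant depth, width at most $n/2$, and weights at most $n$ in absolute value. The output is unchanged when each input bit is perturbed by at most $1/4$.*

*Proof.* First apply $\mathrm{ReLU}(2u-\frac12)-\mathrm{ReLU}(2u-\frac32)$ to each input bit. A symmetric gate is a piecewise linear function of the sum of its inputs, so it needs $\tilde O(1)$ units.

For a table $f$, split the address into two halves. Compute their one-hot encodings $e,e'$ with $O(\sqrt N)$ units. The table entry is $\sum_{r'}\mathrm{ReLU}(\sum_rf(r,r')e_r+e'_{r'}-1)$. In total the width is $\tilde O(\sqrt N)$ and the weights are $\tilde O(1)$. ∎

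One more layer clips a discriminator to $[0,1]$, and identity layers pad the depth to $k$.

For Theorems 4.1 and 4.2 we specify a cost $c_0\in\{0,\lambda\}$ on vertices $v$ and extend it by
$$c(p)=\min\Big\{\Gamma+\lambda,\ \min_v\big[c_0(v)+4(\Gamma+\lambda)\|p-v\|_\infty\big]\Big\}.$$
This function is bounded, Lipschitz, and equal to $c_0$ on vertices.

Call an output *valid* if it is within $1/4$ of a vertex in $\ell_\infty$. It costs at least as much as that vertex, and the discriminators of Lemma 3 treat the two alike. An invalid output has $\phi(1-D)+c\ge4\lambda$.

#### The table game

For $m\le3\lambda$, let $\omega(m)=\max\{u\in[0,1]:\phi(1-u)\ge m\}$. For $\theta\in[0,1]$, define
$$\Psi(\theta)=\max_{m\le3\lambda}\big[m+\theta\,\phi(\omega(m-\lambda))+(1-\theta)\,\phi(\omega(m))\big]. \tag{2}$$

The function $\psi(m)=m+\phi(\omega(m))$ is concave, being a partial maximum of a concave function over a convex set. Also $\psi\le0=\psi(0)$. The bracket in (2) equals $\theta(\psi(m-\lambda)+\lambda)+(1-\theta)\psi(m)$, so its maximum is attained in $[0,\lambda]$.

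The function $\Psi$ is convex and $\Psi(0)=0$. Taking $m=0$ gives $\Psi(\theta)\ge\gamma\theta$, where $\gamma=\phi(\omega(-\lambda))$. We have $\gamma>0$, because $\omega(-\lambda)>1/2$ and $\phi(u)\ge(2u-1)\phi(1)$ for $u\ge1/2$. Hence
$$\Psi(\theta')-\Psi(\theta)\ge\gamma(\theta'-\theta)\qquad(\theta'\ge\theta). \tag{3}$$

Set $K=5+\lceil82\lambda/\gamma\rceil$. Let $S$ be the largest power of two with $t:=S^K\le d/2$. A *row* is a pair $(j,z)$ with $j\in[J]$ and $z\in[S^j]$. A table $f$ assigns a string in $\{0,1\}^t$ to each row.

In the table game $y=0$, and a sample encodes a triple $(j,z,b)$ with $b\in\{0,1\}^t$. A real sample has uniform $j$, uniform $z$, and $b=f(j,z)$. Call a vertex *near* if $b$ differs from $f(j,z)$ in fewer than $t/3$ places. Near vertices cost $\lambda$, and the others cost $0$.

**Lemma 4.** *There is a table $f$ such that the following holds for all $w\ge d$. Write $w^2=S^\xi$, and put*
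$$\theta_1=\min\{1,(\lfloor\xi\rfloor-1)/J\},\qquad\theta_2=\min\{1,(\xi-K+3)/J\}.$$

1. *Some random $(w^2/S)$-simple discriminator has expected payoff at least $\Psi(\theta_1)$ against every generator.*
2. *Against each $D\in\mathcal D_w$, some constant output has payoff at most $\Psi(\theta_2)+O(1/S)$.*

*Proof.* (1) Let $m\in[0,\lambda]$ attain $\Psi(\theta_1)$, and pick a uniform column $r\in[t]$. On levels $j\le\xi-1$, output $\omega(m-\lambda)$ if $b_r=f(j,z)_r$, and $0$ otherwise. On other levels, output $\omega(m)$. Each table used has at most $w^2/S$ entries.

The real term is $\Psi(\theta_1)-m$. It remains to check that every output contributes at least $m$ to the fake term, on average over $r$. This is immediate for invalid outputs and for unchecked levels. On a checked level, a near vertex contributes at least $(m-\lambda)+\lambda$. Any other vertex fails the check with probability at least $1/3$, so it contributes at least $\frac23(m-\lambda)+\lambda\ge m$.

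(2) Replace $D$ by a member of a fixed $(1/S)$-net of $\mathcal D_w$. This changes payoffs by $O(1/S)$. For each member and each row, fix a maximizer $b^*$ of $D(j,z,\cdot)$. Call the row *caught* if $(j,z,b^*)$ is near.

Now choose $f$ uniformly at random. Rows are caught independently, each with probability at most $e^{-t/18}$. There are at most $2S^J$ rows, so the probability that at least $r$ are caught is at most $(2S^Je^{-t/18})^r\le e^{-rt/20}$.

For $w\le d^{J^2}$ the net has $\exp(\tilde O(w^2))$ members. A union bound over members and widths gives an $f$ for which each member catches at most $Sw^2/t$ rows. The real mass $\theta$ of the caught rows then satisfies
$$\theta\le\frac1J\sum_{j=1}^J\min\{1,S^{\xi-K+1-j}\}\le\theta_2.$$
For larger $w$ we have $\theta_2=1$, so again $\theta\le\theta_2$.

Let the generator output a triple minimizing $\phi(1-D)+c$. The minimum $m$ is at most $3\lambda$, since some triple has zero cost. In each row,
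$$\phi\big(1-D(j,z,f(j,z))\big)\ge\phi\big(1-D(j,z,b^*)\big)\ge m-\lambda\mathbf 1[\text{caught}].$$
Thus the real sample has $D\le\omega(m-\lambda)$ in caught rows, and $D\le\omega(m)$ in the others. By (2) and (3), the payoff is at most $\Psi(\theta)\le\Psi(\theta_2)$. ∎

By (3) and the choice of $K$,
$$\Psi(\theta_1)-\Psi(\theta_2)\ge0\ \text{ always},\qquad\Psi(\theta_1)-\Psi(\theta_2)\ge82\lambda/J\ \text{ if }w^2\le S^J. \tag{4}$$

**Proof of Theorem 4.1.** Let $J$ be the largest power of two below $\lambda/(4\epsilon)$. Lemmas 3 and 4 give $V^+\ge\Psi(\theta_1)$ and $V^-\le\Psi(\theta_2)+O(1/S)$ for every $W$. By (4), the gap exceeds $2\epsilon$ whenever $w\le S^{J/2}=d^{\Omega(1/\epsilon)}$. ∎

#### A small net knows few keys

Let $T$ and $M_1,\dots,M_J\ge S$ be powers of two with $TM_j\le d^{J^2}$. Let $0<\eta<1$ satisfy $\log(1/\eta)=\tilde O(1)$, and put $q=\lceil\log_2(8/\eta^2)\rceil$.

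For each $j\in[J]$ and $i\in[T]$ there is a *key* $g_{j,i}\in\{\pm1\}^{M_j}$. A condition is $y=(j,z)$, with $j$ uniform and $z$ uniform in $[M_j]^q$. It occupies $\tilde O(1)$ bits. The *answer* under key $i$ is
$$\chi_{j,i}(z)=\prod_{r=1}^qg_{j,i}(z_r).$$

An *$n$-probe* is a function $P=\pi(H(y,i,h))$. Here $h$ is Gaussian in $\mathbb R^n$, and $H$ is a ReLU net with arbitrary weights, width $C_1n$ and depth $k+C_1$, for a large fixed $C_1$. The map $\pi:\mathbb R\to[0,1]$ is one of two nondecreasing functions: $\mathbf 1[u\ge0]$ or $(\phi(\mathrm{clip}(u))-\phi(0))/\Gamma$. The probe *knows* key $(j,i)$ if
$$\big|\mathbb E_{z,h}\,P((j,z),i,h)\,\chi_{j,i}(z)\big|\ge\eta.$$

**Lemma 5.** *The keys can be chosen so that, for all $n\ge d$ and all $j$, every $n$-probe knows at most $Sn^2/(2M_j)$ keys of level $j$.*

*Proof.* The claim is trivial for $n>d^{J^2}$, so assume $\log n=\tilde O(1)$. We use three published facts.

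- ReLU nets with $p$ parameters and $L$ layers have pseudodimension $O(pL\log p)$ (Bartlett et al., 2019).
- Composing with a fixed nondecreasing function does not increase pseudodimension (Anthony and Bartlett, 1999, Chapter 11).
- A $[0,1]$-valued class of pseudodimension $v$ has an $L_1$ cover of radius $\delta$ and size at most $e(v+1)(2e/\delta)^v$, under any probability measure (Haussler, 1995).

Apply them with $y,h$ as above, $i$ uniform, and $\delta=\eta/(2JT)$. We obtain $\exp(\tilde O(n^2))$ functions into $[0,1]$, chosen independently of the keys. Every probe is within $\eta/2$ of one of them in $L_1$ conditionally on each $(j,i)$.

Fix one of these functions and a pair $(j,i)$. Let $a(z)$ be its average over $h$, and write $M=M_j$. Call a key $g$ *good* if $|\mathbb E\,a\chi_g|\ge\eta/2$. We bound the fraction of good keys by the usual second-moment argument for approximate list decoding of the XOR code (see Impagliazzo et al., 2010, for this code).

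Take a maximal list of good keys with pairwise $|\langle g,g'\rangle|\le M/2$, and let $r$ be its length. Distinct members satisfy
$$|\mathbb E\chi_g\chi_{g'}|=|\langle g,g'\rangle/M|^q\le\eta^2/8.$$
With suitable signs, Cauchy–Schwarz gives
$$r^2\eta^2/4\le\mathbb E\Big(\sum\pm\chi_g\Big)^2\le r+r^2\eta^2/8,$$
so $r\le8/\eta^2$. By maximality, every good key has $|\langle g,g'\rangle|>M/2$ for some listed $g'$. By Hoeffding's inequality, a uniform key is good with probability at most $16\eta^{-2}e^{-M/8}$.

Choose all keys independently and uniformly. At least $r'$ keys of level $j$ are good with probability at most
$$(16T\eta^{-2}e^{-M/8})^{r'}\le e^{-r'M/10}.$$
For $r'=\lceil Sn^2/(2M)\rceil$ this is at most $e^{-Sn^2/20}$. A union bound over the cover, $j$ and $n$ completes the proof. ∎

#### The key game

Keep $S$ and $J$ from the table game. Put
$$R=S^{\lfloor J/50\rfloor}\ge S^2,\qquad T=R^{25},\qquad M_j=SR^{\max\{0,j-25\}},\qquad\eta=T^{-2},$$
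and fix keys as in Lemma 5. A sample encodes $(i,s)\in[T]\times\{\pm1\}$. It is *right* if $s=\chi_{j,i}(z)$, and *wrong* otherwise. A real sample has uniform $i$ and is right. Right vertices cost $0$, and wrong vertices cost $\lambda$.

Choose $u^*$ maximizing $\phi(u)+\frac12\phi(1-u)$. This function equals $\frac12\phi(u)+\frac12(\phi(u)+\phi(1-u))$, so it is nondecreasing on $[0,1/2]$ and we may take $u^*\ge1/2$. Its maximum lies in $[0,3\lambda/2]$. Define $\kappa\in[0,3\lambda]$ by
$$\lambda/2+\kappa=\phi(u^*)+\tfrac12\phi(1-u^*)+2\lambda.$$

**Lemma 6.** *Write $W^2=S^2R^\alpha$ and $w^2=S^2R^\beta$, so that $\alpha,\beta\ge0$. The following bounds hold up to $O(1/S)$, with sums restricted to $j\in[J]$.*

1. *Against each $G\in\mathcal G_W$, the discriminator $1/2$ has payoff at least $\frac1J\sum_{j>\alpha+26}\lambda/2$.*
2. *If $\beta\ge25$, then against each $G\in\mathcal G_W$ some $(w^2/S)$-simple discriminator has payoff at least*
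$$\frac1J\sum_{j\ge\alpha+2}\big(\lambda/2+\kappa\mathbf 1[j\le\beta]\big).$$
3. *Against each $D\in\mathcal D_w$, some $(W^2/S)$-simple generator has payoff at most*
$$\frac1J\sum_{j>\alpha+25}\big(\lambda/2+\kappa\mathbf 1[j<\beta+2]\big).$$

*Proof.* We bound the payoff conditionally on each level $j$.

For each sign $s$, the indicator that $G(y,h)$ is valid and encodes $(i,s)$ is a $W$-probe. Indeed, take $H$ to be minus the sum of the violations of the $d$ coordinate constraints. Let $B_j$ be the set of keys of level $j$ known to either of these two probes. Then
$$|B_j|\le SW^2/M_j\le TR^{\alpha+1-j}.$$
So $|B_j|\le T/R$ for $j\ge\alpha+2$, and $B_j$ is empty for $j>\alpha+26$. Moreover, the probabilities of a valid right output with $i\notin B_j$ and of a valid wrong output with $i\notin B_j$ differ by at most $2T\eta=2/T$.

Let $j\ge\alpha+2$, and consider two discriminators on this level.

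- Take $D=\frac12\mathbf 1[i\notin B_j]$. The real term is at least $-\Gamma/R$. Invalid outputs, and outputs with $i\in B_j$, contribute at least $3\lambda$ to the fake term. The others contribute at least $0$ when right and $\lambda$ when wrong. The payoff is at least $\lambda/2-O(1/S)$.
- Take $D=u^*\mathbf 1[i\notin B_j\text{ and right}]$. The real term is at least $\phi(u^*)-\Gamma/R$. Valid outputs with $i\notin B_j$ contribute at least $\phi(1-u^*)$ when right and $4\lambda$ when wrong. The mean of these two values is at most $2\lambda$, and all other outputs contribute at least $3\lambda$. The payoff is at least $\lambda/2+\kappa-O(1/S)$.

On any level, $D=1/2$ has nonnegative payoff. It coincides with the first discriminator when $B_j$ is empty, which proves (1).

If $\beta\ge25$, a table of $T\le w^2/S$ entries records $B_j$. If also $j\le\beta$, a table of $TM_j\le w^2/S$ entries holds all keys of level $j$. Then $q$ copies of it and a parity gate compute the answer. This proves (2).

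For (3), choose $i$ and $s$ uniformly and hardwire them. On levels $j\le\alpha+25$ we have $M_j\le W^2/S$, so the generator can store key $(j,i)$ and output $(i,\chi_{j,i}(z))$. On average over $i$, this is the real distribution at zero cost, and the payoff is at most $0$.

On the other levels, output $(i,s)$. Write $D_s=D(y,(i,s))$ and $\chi=\chi_{j,i}(z)$. The expected payoff is
$$\mathbb E_{z,i}\Big[\phi(D_\chi)+\tfrac12\phi(1-D_\chi)+\tfrac12\phi(1-D_{-\chi})\Big]+\lambda/2. \tag{5}$$
Since $\phi\le3\lambda$, this is at most $\lambda/2+\kappa$. Since $\phi(1-u)\le-\phi(u)$, it is also at most
$$\lambda/2+\tfrac12\mathbb E_{z,i}\,\chi\cdot\big(\phi(D_{+1})-\phi(D_{-1})\big).$$
The functions $(\phi(D_{\pm1})-\phi(0))/\Gamma$ are $w$-probes. For $j\ge\beta+2$ they know at most $T/R$ keys between them, so (5) is at most $\lambda/2+O(1/S)$. Finally, some choice of $(i,s)$ does at least as well as the average. ∎

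**Proof of Theorem 4.2.** Take $J$ as in Theorem 4.1. Let a uniform bit of the condition choose between the table game and the key game. The payoff is the average of the two payoffs. Simple replies in the two games combine into one simple reply, which fits in the allowed width by Lemma 3. Lemmas 4 and 6 therefore bound $V^+$ from below and $V^-$ from above.

Suppose first that $\beta<25$. Then $w^2<S^2T\le S^J$, so the two bounds for the table game differ by at least $82\lambda/J$, by (4). In Lemma 6, bound (1) minus bound (3) is at least
$$-(\lambda/2+26\kappa)/J\ge-80\lambda/J.$$

Suppose next that $\beta\ge25$ and $\alpha\le J-25$. The difference for the table game is nonnegative. At least 23 levels satisfy $\alpha+2\le j\le\alpha+25$, and at most two satisfy $\beta<j<\beta+2$. So in Lemma 6, bound (2) minus bound (3) is at least
$$(23\lambda/2-2\kappa)/J\ge2\lambda/J.$$

In both cases $\mathrm{gap}\ge\lambda/J-O(1/S)\ge\lambda/(2J)>2\epsilon$. An equilibrium therefore requires both $\beta\ge25$ and $\alpha>J-25$. These give
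$$w^2\ge R^{25}=d^{\Omega(J)},\qquad W^2\ge R^{J-25}=d^{\Omega(J^2)}.$$
Since $J=\Theta(1/\epsilon)$, the theorem follows. ∎

#### Mean squared error

**Proof of Theorem 4.3.** After normalization, $\phi(u)=u-1/2$. The payoff is the mean of $D$ on real samples plus the mean of $c-D$ on generated samples.

Let $S$ be the largest power of two with $S^{16}\le d$, and let $J$ be the largest power of two at most $d^{1/C'}$. Apply Lemma 5 with $T=S^8\le\sqrt d$, $M_j=S^j$ and $\eta=d^{-4}$.

Use the real distribution of the key game, but encode $(i,s)$ as a standard basis vector $e_{i,s}\in\mathbb R^d$. The cost is now the conditional mean squared error. It is nonnegative and 1-Lipschitz in $x$ for the $\ell_1$ norm, and
$$c(y,e_{i,s})=c_1+\zeta\,\mathbf 1[\text{wrong}],\qquad c_1=\frac2d\Big(1-\frac1T\Big),\quad\zeta=\frac2{dT}.$$
Suppose $W\le S^{J/2}$. Let $j_0$ be the largest integer with $S^{j_0+1}\le W^2$, so that $5\le j_0\le J$. Put $u_j=\min\{T,\lfloor w^2/S^{j+1}\rfloor\}$, which is nonincreasing in $j$.

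*Upper bound on $V^-$.* Use the random generator from Lemma 6(3), storing one key on each level $j\le j_0$. These levels have expected payoff $c_1$. Any other level has expected payoff
$$c_1+\zeta/2+\tfrac12\mathbb E\,\chi\cdot(D_{+1}-D_{-1}).$$
The probes $D_{\pm1}$ know at most $\min\{T,\lfloor Sw^2/M_j\rfloor\}=u_{j-2}$ keys between them. Hence
$$V^-\le c_1+\frac1J\sum_{j=j_0+1}^J\Big(\frac\zeta2+\frac{u_{j-2}}{2T}\Big)+\eta. \tag{6}$$

*Lower bound on $V^+$.* Fix $G$. The bumps $\rho_{i,s}(x)=\mathrm{ReLU}(1-d^3\|x-e_{i,s}\|_1)$ have disjoint supports. Let $B_j$ be the set of keys of level $j$ known to either of the probes $\rho_{i,\pm1}(G(y,h))$. Then $|B_j|\le S^{j_0+3-j}$, so
$$\sum_{j=j_0-4}^J|B_j|\le2S^7\le T/2. \tag{7}$$

Choose $A_j\subseteq[T]\setminus B_j$ of size $n_j=\min\{u_j,T-|B_j|\}$. Define
$$D_0(y,i,s)=\begin{cases}(1-\zeta)/2,&i\in B_j,\\ \mathbf 1[\text{right}],&i\in A_j,\\ 1/2,&\text{otherwise},\end{cases}\qquad D(y,x)=\sum_{i,s}\rho_{i,s}(x)D_0(y,i,s).$$

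We check that $D\in\mathcal D_w$.

- The function $D_0$ is $(2w^2/S)$-simple. Tables with $T$ entries give membership in $B_j$ and the rank of $i$ in $A_j$. Tables with at most $2n_jM_j$ entries hold the keys.
- On the cube, $\|x-e_{i,s}\|_1$ is affine. So $\rho=\sum\rho_{i,s}$ needs $2T$ units, with the factor $d^3$ spread over three layers.
- Wherever $\rho>0$, the bits of $(i,s)$ are within $d^{-3}$ of linear functions of $x$, so Lemma 3 applies.
- The product of $\rho$ with a bit $b$ is $\mathrm{ReLU}(\rho+b-1)$. We clip $b$ to $[0,1]$ first, so this vanishes wherever $\rho=0$.

On level $j$, the mean of $D$ on real samples is $\frac12+\frac{n_j}{2T}-\frac{\zeta|B_j|}{2T}$. For generated samples, nonnegativity and the Lipschitz bound on $c$ give
$$c-D\ge\sum_{i,s}\rho_{i,s}\cdot\big(c(y,e_{i,s})-D_0(y,i,s)\big)-d^{-3}.$$
Let $c_2=c_1+\zeta/2-1/2<0$. For $i\in B_j$, the parenthesis is at least $c_2$. For $i\notin B_j$, it equals
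$$c_2-\tfrac12\big(\zeta+\mathbf 1[i\in A_j]\big)\,s\chi_{j,i}(z).$$
By the definition of $B_j$, the terms containing $\chi$ contribute at most $2T\eta$ in absolute value to the expectation. Since $\rho\le1$ and $c_2<0$, the mean of $c-D$ is at least $c_2-O(d^{-3})$. Therefore
$$F(G,D)\ge c_1+\frac1J\sum_{j=1}^J\Big(\frac\zeta2\Big(1-\frac{|B_j|}T\Big)+\frac{n_j}{2T}\Big)-O(d^{-3}). \tag{8}$$

*Comparison.* All summands in (8) are nonnegative, so keep only those with $j\ge j_0-4$. We claim that
$$\sum_{j=j_0-4}^Jn_j\ge\sum_{j=j_0-3}^Ju_j.$$
This is clear if $n_j=u_j$ throughout the range. Otherwise some $u_j$ exceeds $T-|B_j|\ge T/2$. Then $u_{j_0-4}>T/2$, while the total shortfall $\sum(u_j-n_j)$ is at most $T/2$ by (7). The claim follows.

Thus the $n_j$ terms in (8) dominate the $u_{j-2}$ terms in (6). By (7), the $\zeta$ terms in (8) exceed those in (6) by at least $\frac{\zeta}{2J}(5-\frac12)$. Since $G$ was arbitrary and $\zeta\ge2d^{-3/2}$,
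$$\mathrm{gap}(W,w)\ge2\zeta/J-O(d^{-3})>2d^{-2}.$$
This holds for every $w\ge d$ and every $W$ with $d\le W\le S^{J/2}=2^{d^{\Omega(1)}}$. ∎
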